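# Which Investors Hedge? Stochastic Portfolio Optimization beyond Log Utility

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study investment and consumption over an infinite horizon in an incomplete Brownian market. A scalar state variable, correlated with the stock, raises the interest rate and the nonnegative Sharpe ratio of the stock. The coefficients are bounded, satisfy a Merton-type finiteness condition, and may also depend on independent shocks, only some of which are traded. The utility is any $C^3$ function whose relative risk aversion is bounded above and away from zero.

We determine exactly which investors hedge in all such markets, in the sense that their marginal value of wealth never rises when the state improves. They are also exactly the investors who always prefer negative correlation. The criterion is strictly stronger than the two-period condition that prudence be at most twice risk aversion. It is an explicit inequality involving Burkholder's function for the exponent 3. Reverse hedgers are characterized as well. For example, a household formed by two power investors with risk aversions 2 and $\Gamma>2$ always hedges if and only if $\Gamma\le 9(15+\sqrt{161})/32\approx7.79$.

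**Keywords:** Portfolio optimization, hedging demand, incomplete markets, prudence, Burkholder function.

## 1 Introduction

When investment opportunities depend on a state variable $Y$, Merton's rule [M] for the exposure of wealth to the stock has two parts:

$$u^*=-\theta\frac{V_x}{xV_{xx}}-\rho\sigma\frac{V_{xy}}{xV_{xx}}.\tag{1.1}$$

Here $V(x,y)$ is the value function, $\theta$ is the Sharpe ratio, $\sigma$ is the volatility of $Y$, and $\rho$ is its correlation with the stock. The second part is the hedging demand. Suppose a larger $Y$ means better opportunities. An investor with $V_{xy}\le0$ *hedges*: she moves wealth toward states with poor opportunities. An investor with $V_{xy}\ge0$ does the reverse.

Pang [P] solved the infinite horizon problem with a stochastic interest rate for log utility. The hedging demand vanishes there, and the value does not depend on $\rho$. Referring to the power case [FP], he remarked that $\rho$ matters for other utilities, and that log utility divides investors into two groups according to whether they are more or less risk averse. We ask where this division really lies when the utility is general and the market is incomplete.

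For HARA utility the sign of the hedging demand can be read from explicit solutions, such as those of Kim and Omberg [KO] and Wachter [W]. Recent infinite horizon work in incomplete markets [GHH, BL] also assumes homothetic preferences. For general utility, Detemple, Garcia and Rindisbacher [DGR] give formulas for the hedging terms in complete markets. The closest work is that of Gollier [G1, G2], on models with two periods. Put

$$\gamma(c)=-\frac{cU''(c)}{U'(c)},\qquad k(c)=\frac{U'(c)U'''(c)}{U''(c)^2},$$

so that $k$ is the ratio of absolute prudence to absolute risk aversion. Gollier finds the threshold $\gamma=1$ for changes in the interest rate and the threshold $k=2$ for changes in the risk premium. Log utility lies on both. To our knowledge, no exact criterion was known for incomplete markets in continuous time.

Define

$$\Phi(s)=\begin{cases}\dfrac2s-\dfrac1{s^2},&0<s\le\frac32,\\[2mm] \dfrac43-\dfrac{8s}{27},&s\ge\frac32.\end{cases}\tag{1.2}$$

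Then $\Phi\le1$, with equality only at $s=1$. We assume that $\gamma$ is bounded above and away from zero, and we consider the *monotone markets* of Definition 2.1. They have bounded coefficients and may contain independent background shocks. Our main result, Theorem 5.1, states that three conditions are equivalent:

1. The investor hedges in every monotone market.
2. In every monotone market she weakly prefers the correlation $-\rho$ to any correlation $\rho'$ with $|\rho'|\le\rho$.
3. There is a constant $\lambda>0$ such that

$$k(c)\le2\,\Phi\big(\gamma(c)/\lambda\big)\quad\text{for all }c>0.\tag{1.3}$$

The table collects our criteria. Each is necessary and sufficient.

| Class of monotone markets | Always hedges | Always hedges in reverse |
|---|---|---|
| Sharpe ratio independent of $Y$ | $\gamma\ge1$ | $\gamma\le1$ |
| Complete | $k\le2$ | $k\ge2$ |
| All | (1.3) | $k\ge2$ |

Thus incompleteness changes the answer on only one side of log utility. On that side the criterion is no longer local, since one $\lambda$ must serve all consumption levels. The function $s^2\Phi(s)$ is a section of Burkholder's function [B] for $L^3$ martingale inequalities (Remark 3.1).

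We define hedging by monotonicity of $V_x$ in $y$. We neither assume nor prove that $V$ has the second derivatives in (1.1); see [KS, MSZ] for the difficulties of such regularity.

Several of our tools have precedents. The behavior of $k$ under sums and optimal sharing is used by Carroll and Kimball [CK] and by Hara, Huang and Kuzmics [HHK]. Cones of utilities closed under both operations appear in Kramkov [K]. Bounds on relative risk aversion pass to the value function by [KS]. Splitting an incomplete market into hedgeable and unhedgeable steps is an idea of Nadtochiy and Zariphopoulou [NZ]. Lemma 4.1 is in the spirit of Larsen and Žitković [LZ]. We prove the versions we need.

Section 2 sets up the problem. Section 3 derives $\Phi$ from two operations on marginal utilities, and Section 4 relates these operations to value functions. The main theorems are proved in Section 5. Section 6 treats the Vasicek model and an explicit family of utilities. Section 7 lists open questions.

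## 2 Problem Formulation

Let $w_1,\dots,w_4$ be independent standard Brownian motions with augmented filtration $(\mathcal F_t)$. We call $(w_3,w_4)$ the *background* and write $(\mathcal G_t)$ for its augmented filtration. The state variable satisfies

$$dY_t=f(Y_t)dt+\sigma\,d\tilde w_t,\qquad Y_0=y,\qquad \tilde w=\rho w_1+\sqrt{1-\rho^2}\,w_2,$$

where $f$ is Lipschitz, $\sigma>0$ and $|\rho|\le1$.

The interest rate is $r_t=r(t,\omega,Y_t)$. The stock is driven by $w_1$ and has Sharpe ratio $\theta_t=\theta(t,\omega,Y_t)$. A second asset is driven by $w_3$ and has Sharpe ratio $\vartheta_t(\omega)$. The risks $w_2$ and $w_4$ are not traded. With $w=(w_1,w_3)$ and $\Theta=(\theta,\vartheta)$, wealth satisfies

$$dX_t=X_t\big[(r_t+u_t\cdot\Theta_t-c_t)dt+u_t\cdot dw_t\big],\qquad X_0=x>0.$$

The controls $u=(u_1,u_3)$ and $c\ge0$ are progressive, with $\int_0^T(|u_t|^2+c_t)dt<\infty$ a.s. for all $T$. We call $C=cX$ a *plan* from $x$. The sum of a plan from $x$ and a plan from $x'$ is a plan from $x+x'$.

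Fix $\beta>0$ and a utility $U\in C^3(0,\infty)$ with $U'>0$ and

$$0<\gamma_-:=\inf\gamma\le\sup\gamma=:\gamma_+<\infty.\tag{2.1}$$

These assumptions hold throughout. The value function is

$$V^\rho(x,y)=\sup_{u,c}E\int_0^\infty e^{-\beta t}U(C_t)\,dt.$$

**Definition 2.1** *A* market *is a collection $(f,\sigma,r,\theta,\vartheta)$ with the following properties.*

*(a) The coefficients $r,\theta,\vartheta$ are bounded, continuous in $y$, and $(\mathcal G_t)$-progressive for each $y$.*

*(b) There are $q_1>(1/\gamma_--1)^+$, $q_2>(\gamma_+-1)^+$, $\epsilon_0\in(0,\beta)$ and $T_0<\infty$ such that, for $t\ge T_0$,*

$$q_1(r-\beta)+\tfrac12q_1(1+q_1)|\Theta|^2\le\beta-\epsilon_0,\qquad -q_2r\le\beta-\epsilon_0.\tag{2.2}$$

*The market is* monotone *if $\theta\ge0$ and both $r$ and $\theta$ are nondecreasing in $y$.*

Condition (2.2) is a form of Merton's finiteness condition. It is automatic when $\gamma\ge1$ and $r\ge0$. We will see that $V^\rho$ is finite and differentiable in $x$.

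**Definition 2.2** *We consider the following properties of an investor in a market.*

*(A) For all $x$ and $\rho$, $V_x^\rho(x,y)$ is nonincreasing in $y$.*

*(B) $V^{-\rho}\ge V^{\rho'}$ whenever $|\rho'|\le\rho\le1$.*

*Property (A′) is (A) with "nondecreasing". Property (B′) is (B) with $V^\rho$ in place of $V^{-\rho}$.*

The market with $r=\beta$ and $\Theta=0$ is called *steady*. By Jensen's inequality its value is $U(\beta x)/\beta$, with derivative

$$m_*(x)=U'(\beta x).$$

A market is *finite* if it is steady after some deterministic time $T$. A *background market* is a finite market in which $\theta=0$ and $r$ does not depend on $y$.

Let

$$H_t=\exp\Big(-\int_0^t\big(r_s+\tfrac12|\Theta_s|^2\big)ds-\int_0^t\Theta_s\cdot dw_s\Big),\qquad \xi_t=e^{\beta t}H_t.$$

For every plan, $H_tX_t+\int_0^tH_sC_s\,ds$ is a nonnegative local martingale, hence a supermartingale. We refer to this as the budget inequality. The letters $K$ and $N$ denote constants that may change from line to line.

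## 3 Properties of Marginal Utilities

Let $\mathcal M$ be the set of functions $m:(0,\infty)\to(0,\infty)$ with

$$b^{-\gamma_+}\le m(bx)/m(x)\le b^{-\gamma_-},\qquad x>0,\ b\ge1.\tag{3.1}$$

Each is a decreasing homeomorphism, and its inverse satisfies (3.1) with the reciprocal exponents. Pointwise convergence in $\mathcal M$ is locally uniform and is equivalent to convergence of the inverses.

Put $G_m(\eta)=\eta\,m^{-1}(\eta)$. If $m$ is $C^2$, put $\gamma_m=-xm'/m$ and $k_m=mm''/(m')^2$. At $\eta=m(x)$ we have

$$G_m'(\eta)=x\Big(1-\frac1{\gamma_m(x)}\Big),\qquad G_m''(\eta)=\frac{2-k_m(x)}{m'(x)}.\tag{3.2}$$

So $G_m$ is concave exactly when $k_m\le2$, and convex exactly when $k_m\ge2$. A concave $G_m$ is nondecreasing, because it is positive. A convex $G_m$ is nonincreasing, because $G_m(\eta)/\eta\to0$ as $\eta\to\infty$.

**Lemma 3.1** *Let $m_1,m_2\in\mathcal M$ be $C^2$, with indices $\gamma_j,k_j$.*

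*(a) If $m=m_1+m_2$, then $(\gamma_m,\gamma_m^2k_m)$ at $x$ is the average of the pairs $(\gamma_j,\gamma_j^2k_j)$ at $x$, with weights proportional to $m_j(x)$.*

*(b) If $m^{-1}=m_1^{-1}+m_2^{-1}$, then $(\gamma_m,k_m)$ at $m^{-1}(\eta)$ is the average of the pairs $(\gamma_j,k_j)$ at $x_j=m_j^{-1}(\eta)$, with weights proportional to $x_j/\gamma_j(x_j)$.*

**Proof.** The quantities $m$, $m\gamma_m=-xm'$ and $m\gamma_m^2k_m=x^2m''$ are linear in $m$. With $I=m^{-1}$ and $x=I(\eta)$, the quantities $x/\gamma_m=-\eta I'$, $x=I$ and $xk_m/\gamma_m=\eta^2I''$ are linear in $I$. **Q.E.D.**

Call a closed set $\mathcal C\subset\mathcal M$ *stable* if it is preserved by the two operations of Lemma 3.1 and by the rescalings $m\mapsto\alpha\,m(b\,\cdot)$, $\alpha,b>0$.

**Lemma 3.2** *The following sets are stable:*

*(a) $\mathcal M$, $\{G_m\text{ nondecreasing}\}$ and $\{G_m\text{ nonincreasing}\}$;*

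*(b) the closure of $\{m\in\mathcal M\cap C^2:k_m\ge2\}$;*

*(c) for each $\lambda>0$, the closure $\mathcal C_\lambda$ of $\{m\in\mathcal M\cap C^2:k_m\le2\Phi(\gamma_m/\lambda)\}$.*

*Moreover, let $(m_z)$ be a measurable family in a stable set $\mathcal C$, and let $\nu$ be a finite nonzero measure. Then $\int m_z\,d\nu$ and $(\int m_z^{-1}d\nu)^{-1}$ belong to $\mathcal C$ whenever the respective integral is finite.*

**Proof.** For (a), note that $G_m$ is linear in $m^{-1}$. It is nondecreasing exactly when $xm(x)$ is nonincreasing, and vice versa.

The operations are continuous, so in (b) and (c) it suffices to consider $C^2$ functions. Rescaling does not change the set of pairs $(\gamma_m,k_m)$. Part (b) follows from Lemma 3.1 and the convexity of $\gamma\mapsto\gamma^2$.

For (c), the two pieces of $\Phi$ meet at $3/2$ with value $8/9$ and slope $-8/27$. On $(0,3/2]$ we have $\Phi''=(4s-6)/s^4\le0$ and $s^2\Phi=2s-1$. On $[3/2,\infty)$ we have $\Phi''=0$ and $(s^2\Phi)''=8/3-16s/9\le0$. Thus both $\Phi$ and $s^2\Phi$ are concave, and Lemma 3.1 applies.

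Finally, normalize $\nu$ and take an independent sample from it. Almost surely the empirical averages converge to the integral at every rational point, and hence everywhere by monotonicity. **Q.E.D.**

The next lemma shows that $\Phi$ cannot be improved. Let $\mathcal T$ be the smallest set that contains $m_*$ and is preserved by

$$m\mapsto b\,m(b\,\cdot),\qquad(m_1,m_2)\mapsto pm_1+(1-p)m_2,\qquad(m_1,m_2)\mapsto\big(pm_1^{-1}+(1-p)m_2^{-1}\big)^{-1},\tag{3.3}$$

for $b>0$ and $0<p<1$.

**Lemma 3.3** *If $k_m\le2$ for every $m\in\mathcal T$, then (1.3) holds for some $\lambda$.*

**Proof.** If $\gamma$ is constant, take $\lambda=\gamma$. Otherwise the range of $\gamma$ is an interval with endpoints $\gamma_\pm$. For $a$ in this interval put

$$\kappa(a)=\sup\{k_m(x):m\in\mathcal T,\ x>0,\ \gamma_m(x)=a\}\le2.$$

Take $m_1,m_2\in\mathcal T$ with marked points $x_1,x_2$. The first operation in (3.3) lets us arrange either $x_1=x_2$ or $m_1(x_1)=m_2(x_2)$. By choosing $p$ we then obtain any weights in either part of Lemma 3.1. Hence both $\kappa(a)$ and $a^2\kappa(a)$ are concave.

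Next we use the identity $k=1+1/\gamma-c\gamma'/\gamma^2$. Minimizing $\pm\gamma(e^z)+\epsilon z^2$ over $z$ and letting $\epsilon\to0$ gives sequences along which $\gamma\to\gamma_\mp$ and $c\gamma'\to0$. So the limits of $\kappa$ at both endpoints are at least 1. Define $\kappa$ at the endpoints by these limits. By concavity this does not decrease it. Now $\kappa$ is continuous on $[\gamma_-,\gamma_+]$, with $1\le\kappa\le2$ and $k\le\kappa(\gamma)$.

Let $\kappa$ attain its maximum $M$ at $\lambda$, and put

$$D(s)=M\Phi(s)-\kappa(\lambda s),\qquad \lambda s\in[\gamma_-,\gamma_+].$$

The concave function $s^2\kappa(\lambda s)$ lies below $Ms^2$ and equals it at $s=1$. Hence, for $0<t<1$,

$$(1-t)M+t\,s^2\kappa(\lambda s)\le M\big(1+t(s-1)\big)^2.$$

Letting $t\to0$ gives $s^2\kappa(\lambda s)\le M(2s-1)$. Thus $D\ge0$ for $s\le3/2$.

Suppose the domain extends beyond $3/2$. On $[1,3/2]$ the function $Q=s^2D$ is convex and nonnegative, with $Q(1)=0$. So $Q'_-(3/2)\ge2Q(3/2)$, and

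$$D'_-(3/2)=\tfrac49\Big(Q'_-(3/2)-\tfrac43Q(3/2)\Big)\ge0.$$

Since $\kappa$ is concave and $\Phi$ is $C^1$, also $D'_+(3/2)\ge0$. For $s\ge3/2$ the function $D$ is convex, so it stays nonnegative.

We have shown $\kappa\le M\Phi(\cdot/\lambda)$. In particular $\Phi(\cdot/\lambda)>0$ on $[\gamma_-,\gamma_+]$, so $M$ may be replaced by 2. **Q.E.D.**

**Remark 3.1** *Up to a constant factor, Burkholder's function [B] for the exponent 3 is $\mathcal B(a,b)=(|b|-2|a|)(|a|+|b|)^2$. Direct substitution gives $4s^2\Phi(s)=\mathcal B(1-2s/3,\,1+2s/3)$.*

## 4 Approximation of the Value Function

Let $\mu=\beta e^{-\beta t}dt\otimes P$. For a constant $c_0>0$, let $S_t=c_0\exp\int_0^t(r_s-c_0)ds$. This is the plan from wealth 1 with $u=0$ and $c=c_0$.

In a market, (2.2) gives $E\xi_t^{-q_1}\le Ke^{(\beta-\epsilon_0)t}$. With $c_0=\epsilon_0/(2q_2)$ it also gives $S_t^{-q_2}\le Ke^{(\beta-\epsilon_0/2)t}$. Therefore

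$$E_\mu\big[\xi^{-q_1}+S^{-q_2}\big]\le K.\tag{4.1}$$

**Lemma 4.1** *For $n=1,2,\dots,\infty$, let $r^n,\Theta^n$ be progressive processes with $|r^n|+|\Theta^n|^2$ locally integrable in time. Assume that (4.1) holds with constants independent of $n$, and that for all $T$*

$$\int_0^T\big(|r^n-r^\infty|+|\Theta^n-\Theta^\infty|^2\big)dt\to0\quad\text{in probability}.$$

*Let $V^n(x)$ be the value when controls are progressive for a filtration $\mathcal F^n$. Assume $\mathcal F^\infty=\mathcal F$ and $\mathcal F_{(t-h_n)^+}\subset\mathcal F_t^n\subset\mathcal F_t$, with $h_n\to0$. Then:*

*(a) Each $V^n$ is finite, concave and nonconstant. The bound on $|V^n(x)|$ depends on the coefficients only through (4.1).*

*(b) $V^n\to V^\infty$ pointwise.*

*(c) If $(V^n)'$ belongs to a closed set $\mathcal C\subset\mathcal M$ for all finite $n$, then $V^\infty$ is differentiable, $(V^\infty)'\in\mathcal C$, and $(V^n)'\to(V^\infty)'$.*

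**Proof.** (a) Let $p=q_1/(1+q_1)$, so that $p>(1-\gamma_-)^+$. The budget inequality and Hölder's inequality give, for every plan from $x$,

$$E_\mu C^p\le(\beta x)^p\big(E_\mu\xi^{-q_1}\big)^{1-p}.\tag{4.2}$$

By (2.1), $U^+(c)=o(c^p)$ at infinity and $U^-(c)=o(c^{-q_2})$ at zero. So $U^+(C)$ is uniformly $\mu$-integrable over all $n$ and all plans from $x$. The same holds for $U^-(\epsilon S^n)$, for each $\epsilon>0$. This gives the bounds.

Concavity holds because plans can be added and scaled. By (4.2), $\beta V^n(1)<U(\infty)$, whereas $E_\mu U(xS^n)\to U(\infty)$ as $x\to\infty$. So $V^n$ is not constant.

(b) Take a plan $C$ from $x$ in problem $\infty$. Delay its controls by $h_n$ and use them in problem $n$. The resulting plans $C^n$ converge to $C$ in $\mu$-measure. Fatou's lemma, applied to $U(C^n+\epsilon S^n)$, gives

$$\liminf V^n(x+\epsilon)\ge V^\infty(x).$$

Conversely, take $1/n$-optimal controls $(u^n,c^n)$ from $x$ in problem $n$, with plan $C^n$. In problem $\infty$ the same controls give the plan

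$$\tilde C_t^n=C_t^n\exp\int_0^t\big(r^\infty-r^n+u^n\cdot(\Theta^\infty-\Theta^n)\big)ds.$$

We claim that $(C^n-\tilde C^n)^+\to0$ in $\mu$-measure. Fix $T$ and $L$, and let $\tau$ be the first time at which $\int_0^t|u^n|^2ds=L$. Up to $\tau\wedge T$ the exponent tends to zero uniformly in probability, and $C^n$ is tight by (4.2).

To treat later times, let $A=\{\tau\le T,\ \int_0^\tau|\Theta^n|^2ds\le L/4\}$ and $Z=\int(u^n-\Theta^n)\cdot dw$. On $A$ we have $\langle Z\rangle_\tau\ge L/4$. With $\mathcal E$ denoting the stochastic exponential,

$$(H^nX^n)^{1/2}\le\sqrt x\,\mathcal E(Z/2)\,e^{-\langle Z\rangle/8}.$$

The budget inequality and Jensen's inequality now give

$$E\Big[1_A\Big(\int_\tau^\infty H^nC^n\,dt\Big)^{1/2}\Big]\le\sqrt x\,e^{-L/32}.$$

Both $\int_0^T|\Theta^n|^2dt$ and $\sup_{t\le T}1/H_t^n$ are bounded in probability. So $\int_{\tau\wedge T}^TC^n\,dt\to0$ in probability as $L\to\infty$, uniformly in $n$. This proves the claim.

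Consequently $\mu(C^n>\tilde C^n+\epsilon S^\infty)\to0$. The uniform integrability in (a) yields

$$\limsup V^n(x)\le V^\infty(x+\epsilon).$$

Since $V^\infty$ is continuous, (b) follows.

(c) By concavity, $(V^n)'(1)$ is bounded. By (3.1), every subsequence of $(V^n)'$ has a further subsequence that converges locally uniformly, to an element of $\mathcal C$ or to zero. The limit must be $(V^\infty)'$, and zero is excluded by (a). **Q.E.D.**

If we make a market steady after time $T$, condition (2.2) is preserved with the same constants. By Lemma 4.1, every market is therefore a limit of finite markets. These are monotone if the original one is.

Now fix a finite market, steady after $T$. We approximate it by a model in which untraded information arrives only at the times $t_i=ih$, where $h=T/n$. Write $\Delta_i$ for an increment over $[t_i,t_{i+1}]$.

Let $\chi$ be a smooth probability density with compact support. For $1\le i<n$ put

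$$r_i(\omega,y)=\frac1h\int_{t_{i-1}}^{t_i}\!\int r(s,\omega,y+h^{1/4}z)\,\chi(z)\,dz\,ds.$$

Define $\theta_i$ and $\vartheta_i$ in the same way, and set all three to zero for $i=0$. These coefficients are used on $[t_i,t_{i+1})$. We regard them as Borel functions of the background path up to $t_i$. They are uniformly bounded and smooth in $y$, with bounded derivatives and Lipschitz constant $O(h^{-1/4})$. They are monotone if the market is.

Let $F(y)=y+hf(y)$, which is increasing for large $n$. Starting from $Y_0^n=y$, define

$$Y_t^n=Y_{t_i}^n+\sigma\rho\big(w_1(t)-w_1(t_i)\big)\ \text{ on }[t_i,t_{i+1}),\qquad Y_{t_{i+1}}^n=F\big(Y_{t_i}^n+\sigma\Delta_i\tilde w\big).$$

For $t\in[t_i,t_{i+1})$, let $\mathcal F_t^n$ be generated by $\mathcal F_{t_i}$ and by $w$ up to $t$. After $T$ the model is steady, with full information. We call this model the *scheme*. Its value function at time $t_i$ is denoted by $v_i(x,y)$, with the dependence on the background suppressed.

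Set $m_n=m_*$. Given $m_{i+1}$, define

$$\bar m_i(x,y)=E^{2,4}\Big[m_{i+1}\Big(x,F\big(y+\sigma\sqrt{1-\rho^2}\,\Delta_iw_2\big)\Big)\Big].\tag{4.3}$$

Here $E^{2,4}$ integrates out the increments of $w_2,w_4$ on $[t_i,t_{i+1}]$. Let $\bar G_i(\cdot,y)$ be the function $G$ associated with $\bar m_i(\cdot,y)$. Define $m_i$ through its own function $G$:

$$G_i(\eta,y)=E^{1,3}\Big[\int_0^he^{-\beta s}G_{U'}(\eta\zeta_s)\,ds+e^{-\beta h}\,\bar G_i\big(\eta\zeta_h,\ y+\sigma\rho\Delta_iw_1\big)\Big].\tag{4.4}$$

Here $\zeta_s=\xi_{t_i+s}/\xi_{t_i}$ is computed in the scheme with $Y_{t_i}^n=y$, and $E^{1,3}$ integrates out the increments of $w_1,w_3$.

**Lemma 4.2** *Let $\mathcal C$ be a stable set containing $U'$.*

*(a) The functions $m_i(\cdot,y)$ and $\bar m_i(\cdot,y)$ belong to $\mathcal C$ and are continuous in $y$.*

*(b) We have $\partial_xv_i=m_i$. Also $xm_i(x,y)\le K(x^N+x^{-N})$, uniformly in $n,i,\omega,y$.*

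*(c) As $n\to\infty$, $v_0\to V^\rho$ and $m_0\to V_x^\rho$. In every market, finite or not, $V_x^\rho(\cdot,y)$ exists and belongs to $\mathcal C$.*

**Proof.** (a) Fix $n$. All positive and negative moments of $\zeta_s$ are bounded uniformly in $s,\omega,y$. By (3.1) and backward induction, $m_i(1,y)$ and $\bar m_i(1,y)$ lie between positive constants. Continuity in $y$ follows by uniform integrability.

Formula (4.3) is an integral of elements of $\mathcal C$. After division by $\eta$, formula (4.4) is an integral of inverses of rescaled elements of $\mathcal C$. So Lemma 3.2 applies at each step.

(b) We start from time 0; the other grid times are treated in the same way. Given the wealth at $t_i$, put $\eta_i=m_i(X_{t_i},Y^n_{t_i})$. Define consumption and the next wealth by

$$U'(C_{t_i+s})=\eta_i\zeta_s,\qquad\bar m_i\big(X_{t_{i+1}},Y^n_{t_{i+1}-}\big)=\eta_i\zeta_h.$$

By (4.4) their cost at $t_i$ is $G_i(\eta_i,Y^n_{t_i})/\eta_i=X_{t_i}$. Given $\mathcal F_{t_i}$, they depend only on increments of $w$. So martingale representation provides a portfolio that finances them with positive wealth. After $T$, consume $\beta X_T$.

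Put $\Lambda_t=e^{-\beta t}U'(C_t)$. On each grid interval, and after $T$, it is a multiple of $H$ by a factor known at the left endpoint. By (4.3),

$$E\big[\Lambda_{t_{i+1}}\mid\mathcal F^n_{t_{i+1}-}\big]=\Lambda_{t_{i+1}-}.$$

For any plan of the scheme, wealth at $t_{i+1}$ is $\mathcal F^n_{t_{i+1}-}$-measurable. Adding the budget inequalities over the intervals therefore gives $E\int_0^\infty\Lambda C'dt\le\eta_0x'$ for every plan $C'$ from $x'$. Equality holds for $C$ and $x$. By concavity of $U$,

$$E\int_0^\infty e^{-\beta t}U(C_t')\,dt\le E\int_0^\infty e^{-\beta t}U(C_t)\,dt+\eta_0(x'-x).$$

Thus $C$ is optimal and $m_0(x,y)$ is a supergradient of $v_0$. It is continuous in $x$, so it is the derivative.

By Lemma 4.1(a), $v_i(1/2,y)$ and $v_i(1,y)$ are uniformly bounded. Concavity then bounds $m_i(1,y)$, and (3.1) gives the estimate.

(c) Gronwall's inequality gives $Y^n\to Y$ uniformly on $[0,T]$, a.s. Apply Lebesgue's differentiation theorem to $t\mapsto r(t,\omega,\cdot)\in C[-L,L]$. It shows that, for a.e. $t$, the coefficient used at time $t$ converges to $r(t,\omega,\cdot)$ locally uniformly. The same holds for $\Theta$. So Lemma 4.1 applies. A second application, with $T\to\infty$, covers general markets. **Q.E.D.**

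To prove necessity we will construct markets by placing a short period in front of given ones. A *prelude* consists of:

- bounded progressive processes $r,\Theta$ on $[0,1]$;
- background markets $M_1,M_2$, with values $V_1,V_2$;
- an $\mathcal F_1$-measurable index $j\in\{1,2\}$.

Its value is $W(x)=\sup_uEV_j(X_1)$, where there is no consumption on $[0,1]$.

For $\delta>0$, compress the prelude into $[0,\delta]$. That is, drive it by the Brownian motions $\delta^{-1/2}w_l(\delta\,\cdot)$, multiply $r$ by $\delta^{-1}$, and multiply $\Theta$ by $\delta^{-1/2}$. After $\delta$, continue with $M_j$, driven by the later increments. Let $V_\delta$ be the value of the consumption problem in this model.

**Lemma 4.3** *As $\delta\to0$, $V_\delta\to W$ pointwise.*

**Proof.** Since $V_1',V_2'\in\mathcal M$, the function $W$ is finite and concave, hence continuous. Dynamic programming gives

$$V_\delta(x)=\sup E\Big[\int_0^\delta e^{-\beta t}U(C_t)\,dt+e^{-\beta\delta}V_j(X_\delta)\Big].$$

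No delicate selection is needed here. The functions $V_1,V_2$ are continuous and increasing, so countably many nearly optimal continuations suffice.

As in (4.2), $E\int_0^\delta U^+(C_t)dt\le K(\delta+x^p\delta^{1-p})$. Omitting consumption only increases $X_\delta$. So $\limsup V_\delta(x)\le W(x)$.

Conversely, put $\epsilon$ in the bank, consume from it with $c=1$, and invest the remaining $x-\epsilon$. Consumption on $[0,\delta]$ then stays between positive constants independent of $\delta\le1$. Hence $\liminf V_\delta(x)\ge W(x-\epsilon)$. **Q.E.D.**

We will use freely that pointwise convergence of concave functions implies convergence of their derivatives wherever the limit is differentiable.

**Lemma 4.4** *Every $m\in\mathcal T$ is a limit of derivatives of value functions of background markets.*

**Proof.** The set of such limits is closed and contains $m_*$. The operations (3.3) are continuous. So it suffices to realize each of them, applied to $V_1'$ and $V_2'$, as $W'$ for a prelude depending only on the background. We take $\Theta=0$ in all three cases.

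If $r=\log b$ and $j=1$, then Jensen's inequality gives $W(x)=V_1(bx)$.

Next let $r=0$, and let $j$ be a function of $w_4(1)$ with $P(j=1)=p$. Wealth remains a nonnegative local martingale when the whole path of $w_4$ is added to $\mathcal F_0$. So $E[X_1\mid j]\le x$, and $W=pV_1+(1-p)V_2$.

Finally let $j$ be the same function of $w_3(1)$. Now every positive function of $j$ can be replicated at a cost equal to its mean. Together with Jensen's inequality, this gives

$$W(x)=\max\{pV_1(x_1)+(1-p)V_2(x_2):px_1+(1-p)x_2=x\}.$$

Hence $(W')^{-1}=p(V_1')^{-1}+(1-p)(V_2')^{-1}$. **Q.E.D.**

## 5 The Hedging Demand and the Correlation

We begin with the dependence on $y$ in the traded step (4.4).

**Lemma 5.1** *Let $r(y)$ and $\theta(y)\ge0$ be smooth, bounded and nondecreasing, with bounded derivatives of all orders. Let $a\in\mathbf R$ and*

$$Y_s=y+aw_1(s),\qquad d\zeta_s=\zeta_s\big[(\beta-r(Y_s))ds-\theta(Y_s)dw_1\big],\qquad\zeta_0=1.$$

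*Let $G(\eta,y)$ be continuous, nondecreasing in $\eta$ and nonincreasing in $y$, with $|G|\le K(\eta^N+\eta^{-N})$. Assume that $G$ is concave in $\eta$, or that $\theta$ is constant. Then $\varphi(s,\eta,y)=EG(\eta\zeta_s,Y_s)$ is nonincreasing in $y$.*

**Proof.** Mollification in $(\log\eta,y)$ preserves the hypotheses. So we may assume that $G$ is smooth, and that all its derivatives in these variables obey bounds of the same form.

The $y$-derivatives of $\log\zeta_s$ have bounded moments of every order. Hence $\varphi$ obeys such bounds as well, for bounded $s$, and it solves $\varphi_s=\mathcal L\varphi$, where

$$\mathcal L=\tfrac12\theta^2\eta^2\partial_{\eta\eta}-a\theta\eta\,\partial_{\eta y}+\tfrac12a^2\partial_{yy}+(\beta-r)\eta\,\partial_\eta.$$

Since $\zeta$ does not depend on $\eta$, the function $\varphi$ is nondecreasing in $\eta$, and concave if $G$ is. Therefore $\psi=\varphi_y$ satisfies

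$$\psi_s-\big(\mathcal L-a\theta'\eta\,\partial_\eta\big)\psi=\theta\theta'\eta^2\varphi_{\eta\eta}-r'\eta\,\varphi_\eta\le0,\qquad\psi|_{s=0}\le0.$$

The operator in parentheses generates a diffusion of the same form, with a different bounded drift for $\log\zeta$. The Feynman–Kac formula gives $\psi\le0$. **Q.E.D.**

**Lemma 5.2** *Consider the scheme of a finite monotone market, for large $n$. Suppose that $G_{U'}$ and all $\bar G_i$ are nondecreasing in $\eta$. If $\theta$ depends on $y$, suppose also that they are concave in $\eta$. Then every $m_i$ is nonincreasing in $y$.*

*With "nonincreasing" and "convex" in the hypotheses, every $m_i$ is nondecreasing in $y$.*

**Proof.** A family in $\mathcal M$ is nonincreasing in $y$ exactly when its functions $G$ are. We use backward induction, starting from $m_n$, which does not depend on $y$.

Suppose $m_{i+1}$ is nonincreasing in $y$. Since $F$ is increasing, (4.3) shows that $\bar m_i$ is too, and hence so is $\bar G_i$. In (4.4), condition on $w_3$. Then $\zeta$ is the process of Lemma 5.1 multiplied by a fixed positive factor that does not depend on $y$. That lemma applies to both terms and completes the induction.

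For the second assertion, apply Lemma 5.1 to $-G_{U'}$ and $-\bar G_i$. **Q.E.D.**

**Lemma 5.3** *Consider a finite monotone market, and let $|\rho'|\le\rho\le1$.*

*(a) Suppose that, for large $n$, all $m_i$ in the scheme with correlation $-\rho$ are nonincreasing in $y$. Then $V^{-\rho}\ge V^{\rho'}$.*

*(b) Suppose that, for large $n$, all $m_i$ in the scheme with correlation $\rho$ are nondecreasing in $y$. Then $V^\rho\ge V^{\rho'}$.*

**Proof.** The value $V^{\rho'}$ is the supremum of

$$J=E\Big[\int_0^Te^{-\beta t}U(C_t)\,dt+e^{-\beta T}U(\beta X_T)/\beta\Big].$$

We first show that it suffices to use controls that are constant on the intervals of a dyadic partition of $[0,T]$, with $|u|$, $c$ and $1/c$ bounded.

Add $\epsilon S$ to a plan from $x-\epsilon$. This makes $X$ and $C$ bounded away from zero on $[0,T]$. Switch to $(u,c)=(0,1)$ when $X_t+\int_0^t(|u|^2+c)ds$ reaches $L$. Positive lower bounds on $X$ and $C$ persist uniformly in $L$. By Fatou's lemma, nothing is lost as $L\to\infty$.

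Now $\int_0^T|u|^2dt$, $\int_0^Tc\,dt$ and $1/c$ are bounded. Truncate $|u|$ and $c$ at a high level. Then replace the controls on each dyadic interval by their averages over the preceding one, using $(0,1)$ on the first. The three bounds hold uniformly for these approximations, and they control all negative moments of $X$ and $C$. So Fatou's lemma applies again. Letting $\epsilon\to0$ completes the reduction.

Fix such a control, and use it in the scheme with correlation $\rho'$ and $n=2^l$ large. Its payoff $J^n$ tends to $J$, since the coefficients converge boundedly and the control is bounded.

For (a), let $v_i$ be the value functions of the scheme with correlation $-\rho$. Start at $(t_i,x,y)$ with a constant control $(u_1,u_3,c)$ within the given bounds. Let $R(\rho',u_1)$ be the expectation of

$$\int_0^he^{-\beta s}U(cX_{t_i+s})\,ds+e^{-\beta h}v_{i+1}\big(X_{t_{i+1}},F(y+\sigma\Delta_i\tilde w)\big)$$

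when this step is run with correlation $\rho'$. Let $R_0(\rho',u_1)$ be the same quantity with $r_i$ and $\theta_i$ frozen at $y$.

Freezing changes $\log X$ by $O(h^{5/4})$ in every $L^q$, because the Lipschitz constant is $O(h^{-1/4})$. By Lemma 4.2(b), for every correlation,

$$|R-R_0|\le Kh^{5/4}(x^N+x^{-N}).\tag{5.1}$$

In $R_0$, condition on the background. The pair $(\log X_{t_{i+1}},\Delta_i\tilde w)$ is then Gaussian, with variances $u_1^2h$ and $h$ and covariance $\rho'u_1h$. Replace $(\rho',u_1)$ by $(-\rho,|u_1|)$. The variances do not change, and the covariance does not increase. Since $\theta_i\ge0$, the mean of $\log X_{t_i+s}$ does not decrease for any $s$.

The function

$$(z,b)\mapsto v_{i+1}\big(e^z,F(y+\sigma b)\big)$$

is increasing in $z$, and its $z$-derivative is nonincreasing in $b$. For a smooth function, the derivative of its Gaussian expectation with respect to the covariance is the expectation of its mixed derivative [S]. Applying this after mollification, we obtain

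$$R_0(\rho',u_1)\le R_0(-\rho,|u_1|).$$

Also $R(-\rho,|u_1|)\le v_i(x,y)$, because a constant control followed by the optimal plan is admissible. With (5.1),

$$R(\rho',u_1)\le v_i(x,y)+Kh^{5/4}(x^N+x^{-N}).$$

Sum this over the $n$ steps along the fixed control. We get $J^n\le v_0(x,y)+O(h^{1/4})$, and Lemma 4.2(c) gives $J\le V^{-\rho}(x,y)$.

For (b), use the scheme with correlation $\rho$ and replace $(\rho',u_1)$ by $(\rho,|u_1|)$. The covariance then does not decrease, and the mixed derivative has the opposite sign. **Q.E.D.**

We turn to the converse. Let $M_0$ be a background market with value $V_0$. A *test market for $M_0$* is a monotone market with two parts. On an initial interval, $\vartheta=0$ and $r,\theta$ depend only on $y$. Afterwards the market is $M_0$.

**Lemma 5.4** *Let $G=G_{V_0'}$. Assume one of the following.*

*(i) For some fixed $f,\sigma,\rho$, $V_x^\rho$ is nonincreasing in $y$ in all test markets for $M_0$.*

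*(ii) $V^{-1}\ge V^1$ in all test markets for $M_0$.*

*Then $G$ is concave. If the assumption is made only for test markets with $\theta$ independent of $y$, then $G$ is nondecreasing. With the inequalities in (i) and (ii) reversed, the conclusions hold for $-G$.*

**Proof.** Let $\phi(\eta)=\sup_x[V_0(x)-x\eta]$, so that $\eta\phi'=-G$. Consider a prelude adapted to $w_1$, with $\vartheta=0$, followed by $M_0$. The payoff $(V_0')^{-1}(\eta H_1)$ can be replicated. Together with the budget inequality, this gives the usual formulas

$$\sup_x[W(x)-x\eta]=E\phi(\eta H_1),\qquad G_{W'}(\eta)=EG(\eta H_1).\tag{5.2}$$

Let $g$ be the standard normal distribution function, and let $s>0$.

Assume (i). On $[0,\delta]$ take $r=0$ and $\theta=s\delta^{-1/2}g(y)$. As $y\to\pm\infty$, $Y_t\to\pm\infty$ uniformly on $[0,\delta]$. By Lemma 4.1, the marginal value with $\theta\equiv s\delta^{-1/2}$ is at most the marginal value with $\theta\equiv0$. Letting $\delta\to0$, Lemma 4.3 and (5.2) give

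$$EG\big(\eta e^{-sw_1(1)-s^2/2}\big)\le G(\eta)\qquad\text{for all }s,\eta>0.\tag{5.3}$$

This inequality is preserved by mollification in $\log\eta$. For smooth $G$, letting $s\to0$ gives $G''\le0$. So $G$ is concave. Taking instead $\theta=0$ and $r=s\delta^{-1}g(y)$, we get $G(\eta e^{-s})\le G(\eta)$.

Assume (ii). Take $f=0$, $\sigma=1$, $y=0$ and $\rho=\pm1$. On $[0,\delta]$ let $r=0$ and $\theta=s\delta^{-1/2}g(\delta^{-1/2}y)$. This is the compression of the prelude $\theta_t=sg(\pm w_1(t))$. Hence

$$D(s):=E\phi(\eta H_1^+)-E\phi(\eta H_1^-)\le0.$$

Again we may assume that $\phi$ has been mollified in $\log\eta$. Put $\psi=\eta^2\phi''=G-\eta G'$. Itô's formula gives

$$E\phi(\eta H_1^\pm)=\phi(\eta)+\frac{s^2}2\int_0^1E\big[g(\pm w_1(t))^2\,\psi(\eta H_t^\pm)\big]dt.$$

In every $L^q$ we have $H_t^\pm=1-s\int_0^tg(\pm w_1)dw_1+O(s^2)$. Using the symmetry of $w_1$ and $\psi'=-\eta G''$, we find

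$$D(s)=s^3A_1\eta^2G''(\eta)+O(s^4),$$

where

$$A_1=\int_0^1E\Big[g(w_1(t))^2\int_0^tg(w_1)\,dw_1\Big]dt=\int_0^1\!\!\int_0^tE\big[(g^2)'(w_1(t))\,g(w_1(v))\big]dv\,dt>0.$$

Thus $G''\le0$.

For the restricted class of test markets, use the prelude $\theta=s$, $r_t=sg(\pm w_1(t))$. Then

$$\log H_1^\pm=-s\Big(w_1(1)+\int_0^1g(\pm w_1)\,dt\Big)-\frac{s^2}2.$$

Taylor's formula gives $D(s)=-2s^2A_2\,\eta G'(\eta)+O(s^3)$, where $A_2=E[w_1(1)\int_0^1g(w_1)dt]>0$. Thus $G'\ge0$.

The reversed statements follow from the same computations. **Q.E.D.**

We can now prove the main results.

**Theorem 5.1 (Hedgers)** *Let $U\in C^3$ satisfy (2.1). The following are equivalent.*

*(i) Property (A) holds in every monotone market.*

*(ii) Property (B) holds in every monotone market.*

*(iii) There is $\lambda>0$ such that $k(c)\le2\Phi(\gamma(c)/\lambda)$ for all $c>0$.*

*Condition (iii) already follows if (i) is assumed for a single choice of $f,\sigma,\rho$.*

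**Proof.** Assume (iii), so that $U'\in\mathcal C_\lambda$. By Lemma 4.1 it suffices to treat finite markets. By Lemmas 3.2 and 4.2, every $\bar m_i(\cdot,y)$ lies in $\mathcal C_\lambda$, whatever the correlation. Since $\Phi\le1$, (3.2) shows that $G_{U'}$ and all $\bar G_i$ are concave, and therefore nondecreasing. By Lemma 5.2, every $m_i$ is nonincreasing in $y$. Lemma 4.2(c) now gives (A), and Lemma 5.3 gives (B).

Assume (i), even for a single choice of $f,\sigma,\rho$, or assume (ii). By Lemma 5.4, $G_{V_0'}$ is concave for every background market. By Lemma 4.4, $G_m$ is concave for every $m\in\mathcal T$. So $k_m\le2$ on $\mathcal T$, and Lemma 3.3 gives (iii). **Q.E.D.**

**Theorem 5.2 (Reverse hedgers)** *Let $U\in C^3$ satisfy (2.1). Each of (A′) and (B′) holds in every monotone market if and only if $k\ge2$.*

**Proof.** If $k\ge2$, repeat the first half of the preceding proof with the stable set of Lemma 3.2(b). Its functions $G$ are convex and nonincreasing. For the converse, apply Lemma 5.4 with $M_0$ steady. **Q.E.D.**

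We call the model *complete* if $|\rho|=1$ and the coefficients do not depend on $w_4$.

**Theorem 5.3** *Let $U\in C^3$ satisfy (2.1).*

*(a) Each of (A) and (B) holds in all monotone markets with $\theta$ independent of $y$ if and only if $\gamma\ge1$. For (A′) and (B′) the condition is $\gamma\le1$.*

*(b) Restrict the correlations in Definition 2.2 to $\pm1$. Each of (A) and (B) holds in all complete monotone markets if and only if $k\le2$. For (A′) and (B′) the condition is $k\ge2$.*

**Proof.** In both parts, necessity follows from the proof of Lemma 5.4 with $M_0$ steady. The test markets then have no background, and they are complete when $|\rho|=1$.

For sufficiency, reduce to finite markets as before. In (a), use the stable sets of Lemma 3.2(a). In (b), formula (4.3) becomes $\bar m_i(x,y)=m_{i+1}(x,F(y))$, and (4.4) preserves both concavity and convexity in $\eta$. In either case Lemmas 5.2, 4.2(c) and 5.3 apply. **Q.E.D.**

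**Remark 5.1** *If the value is independent of $\rho$ in every monotone market, then (B) and (B′) both hold, and Theorem 5.3(a) forces $\gamma\equiv1$. So the irrelevance of the correlation observed in [P] characterizes log utility within the class (2.1).*

## 6 Examples: Explicit Criteria

We first treat a model with an unbounded interest rate.

**Corollary 6.1** *Let $r_t=Y_t$ be a Vasicek rate, with $f(y)=-\alpha(y-\bar r)$ and $\alpha>0$. Let $\theta\ge0$ be constant and $\vartheta=0$. There is $\beta_0$, depending only on $\alpha,\bar r,\sigma,\theta,\gamma_\pm$, such that the following holds for $\beta>\beta_0$. If $\gamma\ge1$, then (A) and (B) hold. If $\gamma\le1$, then (A′) and (B′) hold.*

**Proof.** Truncate $r$ to $[-n,n]$ and make the market steady after time $n$. Theorem 5.3(a) applies to these markets.

The variable $\int_0^t|Y_s|ds$ has mean at most $|y|/\alpha+Kt$. It is Lipschitz in $\tilde w$, for the Cameron–Martin norm, with constant $\sigma\sqrt t/\alpha$. Gaussian concentration gives, for $q>0$,

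$$E\exp\Big(q\int_0^t|Y_s|\,ds\Big)\le\exp\Big(\frac{q|y|}\alpha+qKt+\frac{q^2\sigma^2t}{2\alpha^2}\Big).$$

By the Cauchy–Schwarz inequality, (4.1) then holds uniformly in $n$ when $\beta$ is large. Lemma 4.1 passes the conclusions to the limit. **Q.E.D.**

Next consider a household whose two members share consumption efficiently and have constant relative risk aversions 2 and $\Gamma>2$. Its utility is given by

$$(U')^{-1}(\eta)=\eta^{-1/2}+\eta^{-1/\Gamma}.\tag{6.1}$$

By Lemma 3.1(b), $(\gamma,k)$ runs through the open segment from $(2,3/2)$ to $(\Gamma,1+1/\Gamma)$. So $\gamma>2$ and $k<3/2$, and the household hedges in every complete monotone market. Each member alone satisfies (1.3), with $\lambda$ equal to her risk aversion.

**Corollary 6.2** *The household (6.1) satisfies (A), or equivalently (B), in every monotone market if and only if*

$$\Gamma\le\frac{9(15+\sqrt{161})}{32}=7.787\ldots$$

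**Proof.** Since $\Phi$ is concave and continuous, (1.3) is equivalent to the two endpoint conditions

$$\tfrac32\le2\Phi(2/\lambda),\qquad1+1/\Gamma\le2\Phi(\Gamma/\lambda).$$

The largest $\lambda$ allowed by the first is 3. For $\Gamma\le9/2$ and $\lambda=3$, the second reads $(\Gamma-2)(\Gamma-9)\le0$, which holds. For $\Gamma>9/2$ the best choice is $\lambda=3$, because $\Phi$ decreases on $[1,\infty)$. The second condition then reads $16\Gamma^2-135\Gamma+81\le0$. **Q.E.D.**

The proof of necessity in Theorem 5.1 uses the background. The next result shows that $k\le2$ is insufficient even without it.

**Proposition 6.1** *Let $U$ be given by (6.1) with $\Gamma>9$. There is a monotone market with $\vartheta=0$, and with $r,\theta$ depending only on $(t,y)$, in which $V_x^\rho$ fails to be nonincreasing in $y$ for all sufficiently small $|\rho|$.*

**Proof.** Take $f=0$ and $\sigma=1$. By Lemma 4.1, $V_x^\rho$ is continuous in $\rho$. So it suffices to obtain a strict violation at $\rho=0$.

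Mix two copies of $m_*$ by the first two operations in (3.3). By Lemma 3.1(a), the resulting pairs $(\gamma,\gamma^2k)$ approach every point of the segment from $(2,6)$ to $(\Gamma,\Gamma^2+\Gamma)$. On this segment the maximum of $k$ is $(\Gamma+3)^2/(8\Gamma)>2$. So there is a positive two-valued random variable $B$ such that $x\mapsto E[Bm_*(Bx)]$ has a nonconcave $G$.

For a bounded $R(t,y)$ that is nondecreasing and $L$-Lipschitz in $y$, put

$$B^y=\exp\int_0^1R(t,y+w_2(t))\,dt,\qquad v(x,y)=EU(\beta B^yx)/\beta.$$

Take $R$ concentrated near $t=1$ and close to a step function of $y$. Then $B^0$ approximates $B$ in law while staying between its two values. So we can fix $R$ such that $v_x(\cdot,0)$ has a nonconcave $G$.

Let $W_s(x)=\sup Ev(X_1,0)$ in the model with $r=0$, $\vartheta=0$ and constant $\theta=s$. Since (5.3) must fail for this $G$, we have $W_s'(x)>W_0'(x)$ for some $s$ and $x$.

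Now form a prelude of length $1+\epsilon$, followed by the steady market. Its length can be normalized by Brownian scaling. On $[0,\epsilon]$ take $r=0$ and $\theta=s\epsilon^{-1/2}g(\epsilon^{-1/2}y)$. Afterwards take $\theta=0$ and $r=R(t-\epsilon,y)$.

In the second phase trading is useless, by Jensen's inequality conditional on $w_2$. So the prelude has value $\sup Ev(X_\epsilon,Y_\epsilon)$. Start from $y=\pm\epsilon^{1/4}$. As $\epsilon\to0$, $g(\epsilon^{-1/2}Y_t)$ tends to 1 or to 0 respectively, uniformly on $[0,\epsilon]$ in probability. Moreover,

$$v\big(xe^{-L|y|},0\big)\le v(x,y)\le v\big(xe^{L|y|},0\big).$$

We claim that the two values tend to $W_s$ and $W_0$. Let $\phi$ be the conjugate of $v(\cdot,0)$. For the upper bound, the budget inequality bounds the value by $E\phi(\eta H_\epsilon e^{-L|Y_\epsilon|})+\eta x$; let $\epsilon\to0$ and use (5.2). For the lower bound, use the optimal control of the limiting problem, rescaled to $[0,\epsilon]$. Before rescaling it is bounded by $s/\gamma_-$, so its payoffs converge.

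Thus, for small $\epsilon$, the marginal value at $x$ is strictly larger at the higher initial state. Lemma 4.3 transfers this inequality to a compressed prelude, which is a market of the required form. **Q.E.D.**

## 7 Extensions and Open Questions

The background motions $w_3$ and $w_4$ may be multidimensional, with no change in the proofs. So the results allow any finite number of further assets and untraded factors in the background.

Three questions remain open. First, suppose that there is no background. Then (1.3) is still sufficient for hedging, and $k\le2$ is necessary but, by Proposition 6.1, not sufficient. We do not know the exact criterion for this smaller class of markets.

Second, the model of [P] holds the expected return of the stock constant. A rise in the interest rate then lowers the Sharpe ratio, so that model is not monotone. Our results treat the two effects when they act separately or in the same direction. They do not say which one prevails when they conflict.

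Third, Theorem 5.1 is a statement about all monotone markets. An investor who violates (1.3) may still hedge when the coefficients obey a given bound. It would be useful to know how large that bound can be.

## References

[B] Burkholder, D. L. (1988), Sharp inequalities for martingales and stochastic integrals, *Astérisque*, **157–158**, 75–94.

[BL] Bayraktar, E. and Lawless, E. (2026), Infinite horizon optimal consumption: intertemporal hedging under Epstein–Zin preferences, arXiv:2606.02945.

[CK] Carroll, C. D. and Kimball, M. S. (1996), On the concavity of the consumption function, *Econometrica*, **64**, 981–992.

[DGR] Detemple, J., Garcia, R. and Rindisbacher, M. (2003), A Monte Carlo method for optimal portfolios, *Journal of Finance*, **58**, 401–446.

[FP] Fleming, W. H. and Pang, T. (2004), An application of stochastic control theory to financial economics, *SIAM J. Control Optim.*, **43**, 502–531.

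[G1] Gollier, C. (2004), Optimal dynamic portfolio risk with first-order and second-order predictability, *Contributions to Theoretical Economics*, **4**.

[G2] Gollier, C. (2008), Understanding saving and portfolio choices with predictable changes in assets returns, *Journal of Mathematical Economics*, **44**, 445–458.

[GHH] Gutekunst, F., Herdegen, M. and Hobson, D. (2025), Optimal investment and consumption in a stochastic factor model, arXiv:2509.09452.

[HHK] Hara, C., Huang, J. and Kuzmics, C. (2007), Representative consumer's risk aversion and efficient risk-sharing rules, *Journal of Economic Theory*, **137**, 652–672.

[K] Kramkov, D. (2013), Existence of an endogenously complete equilibrium driven by a diffusion, arXiv:1304.3516.

[KO] Kim, T. S. and Omberg, E. (1996), Dynamic nonmyopic portfolio behavior, *Review of Financial Studies*, **9**, 141–161.

[KS] Kramkov, D. and Sîrbu, M. (2006), On the two-times differentiability of the value functions in the problem of optimal investment in incomplete markets, *Annals of Applied Probability*, **16**, 1352–1384.

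[LZ] Larsen, K. and Žitković, G. (2007), Stability of utility-maximization in incomplete markets, *Stochastic Processes and their Applications*, **117**, 1642–1662.

[M] Merton, R. C. (1973), An intertemporal capital asset pricing model, *Econometrica*, **41**, 867–887.

[MSZ] Mostovyi, O., Sîrbu, M. and Zariphopoulou, T. (2020), On the analyticity of the value function in optimal investment and stochastically dominant markets, arXiv:2002.01084.

[NZ] Nadtochiy, S. and Zariphopoulou, T. (2013), An approximation scheme for solution to the optimal investment problem in incomplete markets, *SIAM J. Financial Math.*, **4**, 494–538.

[P] Pang, T. (2006), Stochastic portfolio optimization with log utility, *International Journal of Theoretical and Applied Finance*, **9**, 869–887.

[S] Slepian, D. (1962), The one-sided barrier problem for Gaussian noise, *Bell System Technical Journal*, **41**, 463–501.

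[W] Wachter, J. A. (2002), Portfolio and consumption decisions under mean-reverting returns: an exact solution for complete markets, *Journal of Financial and Quantitative Analysis*, **37**, 63–91.
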